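\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DontPrintSemicolon
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sub}{sub}

\begin{document}
\title{Exponential Convergence of Sinkhorn for Arbitrary Marginals\\ Under Regularization and Mass Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
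In 2022, Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} proved that \textsc{Sinkhorn} with a doubling regularization parameter solves \emph{optimal transport} to additive error $\eps$ in $\Ot(\|r\|_1^2\log(1/\eps))$ iterations, provided the marginals $r,c$ are integral. We remove both the integrality assumption and the polynomial dependence on the total mass $\|r\|_1$. Our algorithm has a second schedule, which limits the mass that each row may give up. With momentum and a reduction that treats all scales at once, it solves any $n\times m$ instance with real marginals in $\Ot(\min\{n,m\}\log(\|Q\|_\infty\|r\|_1/\eps))$ row/column scaling iterations, where $Q$ is the cost matrix. The output is exactly feasible and has a dual certificate. For general marginals, the best earlier bound that we know for a scaling algorithm with this dependence on $\eps$ is cubic in the dimension.
\end{abstract}

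\section{Introduction}

An instance of \emph{optimal transport} (OT) consists of a cost matrix $Q\in\mathbb{R}^{n\times m}$ and positive vectors $r\in\mathbb{R}^n$, $c\in\mathbb{R}^m$ with equal sums. It defines the linear program
\begin{equation}\label{eq:OT}
OPT=\min_{X\in U(r,c)}\ip{Q}{X},\qquad U(r,c)=\{X\ge0: X\one=r,\ X^\top\one=c\}.
\end{equation}
We seek a plan in $U(r,c)$ of cost at most $OPT+\eps$. An instance with one row is trivial, so after transposing we assume $2\le n\le m$. We also assume $\eps\le\|Q\|_\infty\|r\|_1/2$.

Following Cuturi \cite{Cut13}, a common approach is to run the \textsc{Sinkhorn} algorithm \cite{SK67} on the matrix $\exp(-\eta Q_{ij})$, normalizing its rows and columns in turn. For a fixed $\eta$, the iteration bounds are polynomial in $1/\eps$ \cite{AWR17,DGK18}. Schmitzer \cite{Sch19} analyzed the practice of raising $\eta$ geometrically. Chen, Chen, Liu, Peng and Ramaswami \cite{CCLPR22} then proved that, for integral marginals bounded by $\mu$, adaptive doubling of $\eta$ needs only
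\[
O\big(\|r\|_1^2\log(n\mu)\log(\|Q\|_\infty\|r\|_1/\eps)\big)
\]
iterations, followed by one maximum flow computation.

This bound is pseudo-polynomial. If real marginals are rounded to integers, then $\|r\|_1$ becomes polynomial in $1/\eps$ and the exponential rate is lost. For that case, \cite{CCLPR22} uses cost and capacity scaling to reach instances of total mass $O(n^{10})$ when $n=m$. Their theorem allows $\Ot(n^{20})$ iterations on each of these instances. We show that a number of iterations nearly linear in the smaller dimension is enough.

\subsection{Our Results}

An \emph{iteration} is one row scaling and one column scaling of a matrix with $O(nm)$ nonzero entries. The factors are computed from row and column sums with $O(m\log m)$ further operations. Our algorithms have two modes. In \emph{plain mode}, every iteration is an ordinary \textsc{Sinkhorn} iteration on a subproblem. In \emph{fast mode}, the row factors use momentum and the column factors are capped.

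\begin{theorem}[Algorithmic result]\label{thm:main}
For arbitrary real costs and positive real marginals, Algorithm~\ref{alg:outer} returns $X\in U(r,c)$ and a feasible dual solution whose values differ by at most $\eps$. In fast mode it uses
\[
O\big(n\log^{9/2}(m)\,\log(\|Q\|_\infty\|r\|_1/\eps)\big)
\]
iterations. In plain mode it uses $O(m^2\log^5(m)\log(\|Q\|_\infty\|r\|_1/\eps))$ iterations.
\end{theorem}

Positive integral marginals satisfy $\|r\|_1\ge m\ge n$. Up to logarithmic factors, fast mode therefore gains at least a square root over the factor $\|r\|_1^2$ on every instance covered by \cite{CCLPR22}, and the gain is unbounded as $\mu$ grows. It also improves on the cubic iteration bound obtained from the matrix scaling algorithm of Dadush and Ramachandran \cite{DR24}. Table~\ref{tab:compare} lists these bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
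\begin{tabular}{|c|c|c|}
\hline
Algorithm & \# of Iterations & Comments\\\hline
Theorem~\ref{thm:main}, fast & $\Ot(n\log(1/\xi))$ & Real marginals\\\hline
Theorem~\ref{thm:main}, plain & $\Ot(m^2\log(1/\xi))$ & Real marginals, ordinary steps\\\hline
\cite[Theorem 1.1]{CCLPR22} & $O(\|r\|_1^2\log(n\mu)\log(1/\xi))$ & Integral marginals\\\hline
\cite[Theorem 1.2]{CCLPR22} & $\Ot(n^{20}\log\|Q\|_\infty\log\mu)$ & After rounding to integers, $n=m$\\\hline
\cite{DR24} & $\Ot(n^3\log(1/\xi))$ & Rescales a chosen subset\\\hline
\cite{LSW98} & $\Ot(n^5\log(1/\xi))$ & Rescales a chosen subset\\\hline
\cite{DGK18} & $\Ot(\xi^{-2})$ & \textsc{Sinkhorn} with fixed $\eta$\\\hline
\end{tabular}
\caption{Scaling algorithms for OT, with $n\le m$ and relative accuracy $\xi=\eps/(2\|Q\|_\infty\|r\|_1)$.}
\label{tab:compare}
\end{table}

The main step is a schedule on mass. If a matrix has marginal error $\Delta$, it can be corrected along simple paths of total weight $O(\Delta)$. Each row then gives up only $O(\Delta)$ mass. The correction problem has total mass $O(n\Delta)$, so solving it to relative marginal error $\Theta(1/n)$ halves $\Delta$. We do not know in advance which columns a row should give up, and the capped column step makes that choice during the scaling. This gives the following result, proved in Section~\ref{sec:mass}.

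\begin{theorem}[Mass scheduling]\label{thm:mass}
Let $\ell=\log(m\|Q\|_\infty\|r\|_1/\eps)$. Algorithm~\ref{alg:mass} returns $X\in U(r,c)$ and a feasible dual solution whose values differ by at most $\eps$. It uses $O(n\ell^{9/2})$ iterations in fast mode and $O(m^2\ell^5)$ in plain mode.
\end{theorem}

Section~\ref{sec:reduce} lowers the dependence on $\eps$ to a single logarithm. It shrinks the duality gap by a constant factor in each round, using one batch of polynomially bounded instances of total size $O(nm)$.

As in \cite{CCLPR22}, we count scaling iterations in exact real arithmetic. The other work in a round consists of cycle canceling, strong components and spanning trees, and takes $\Ot(nm)$ operations. No flow solver or linear system solver is called. We do not claim a better total running time than the fastest flow algorithms.

\subsection{Related Work}

\paragraph{Optimal Transport}
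Minimum-cost flow, which includes OT, has almost-linear \cite{CKLPPS22} and, recently, near-linear \cite{NL26} time algorithms. Cutting-plane methods \cite{Vai96} solve the dual with $\Ot(n\log(1/\xi))$ subgradients, but perform dense linear algebra between queries. Among first-order methods, \cite{JST19} needs about $1/\xi$ iterations. The bound of \cite{CHTV23} is polylogarithmic in $1/\xi$, with a much larger polynomial in the dimension.

We borrow several ideas from network optimization. Halving the marginal error is the idea of capacity scaling \cite{EK72}. Bounds in terms of the smaller side of a bipartite network appear in \cite{AOST94}. Section~\ref{sec:reduce} contracts edges of large flow as in \cite{Orl93} and layers the variables by magnitude as in \cite{VY96}.

\paragraph{Regularization and Acceleration}
Slowly increasing schedules for $\eta$ are studied in \cite{Chi24,LB26}. For a fixed matrix, the sharp general rate of \textsc{Sinkhorn} is sublinear \cite{Wan26}. Linear rates depending on the spectrum of the instance are proved in \cite{GQYU26,He26}, and accelerated variants appear in \cite{ALOW17,CX26,GQYU26}. Our momentum step follows the truncated-gradient acceleration of \cite{AO15,ALOW17}. Capped normalizations are used for partial transport in \cite{BCCNP15}. Lemma~\ref{lem:stable} is a version of Schmitzer's stability theorem \cite{Sch19} that allows caps and needs no integrality.

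\subsection{Notation}

We write $\Ot$ to hide powers of $\log m$ only. The product $\circ$, division, $\exp$ and $\log$ act entrywise, and $\clip_R$ truncates entries to $[-R,R]$. Matrix norms are entrywise. We set $\|u\|_w^2=\sum_iw_iu_i^2$, $w(I)=\sum_{i\in I}w_i$ and $\KL(A\|B)=\ip{A}{\log(A/B)}$. Pinsker's inequality says that $\KL(A\|B)\ge\frac12\|A-B\|_1^2$ when $A$ and $B$ have mass one.

The dual of \eqref{eq:OT} maximizes $\ip{r}{\alpha}+\ip{c}{\beta}$ subject to nonnegativity of the \emph{slacks} $S_{ij}=Q_{ij}-\alpha_i-\beta_j$. The duality gap of a plan $X\in U(r,c)$ is $\ip{S}{X}$.

We view a matrix as a flow from rows to columns. A decomposition of a vector is \emph{conformal} if every term agrees in sign with the vector on the term's support. To \emph{cancel cycles} in $Y\ge0$, insert its entries one by one into a forest. When a cycle closes, shift mass around it without raising the cost until an entry vanishes. This preserves the marginals and leaves fewer than $n+m$ positive entries. It takes $O(nm\log m)$ operations with dynamic trees \cite{ST83,KP15}.

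\section{Matrix Scaling with Regularization and Mass Scheduling}\label{sec:mass}

A small example shows why we schedule more than $\eta$. Take $Q=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $r=(\mu,\mu-1)$ and $c=(\mu-1,\mu)$. Let $d=\alpha_1-\alpha_2$ and $d'=\beta_2-\beta_1$ both start at zero. A row normalization of $\exp(-\eta S)$ sets
\[
e^{\eta d}=\frac{\mu}{\mu-1}\cdot\frac{e^{-\eta}+e^{\eta d'}}{1+e^{-\eta}e^{\eta d'}}\le\frac{\mu}{\mu-1}\max\{1,e^{\eta d'}\},
\]
and a column normalization does the same with $d,d'$ exchanged. So $d\le T/(\mu-1)$ after $T$ normalizations, whatever values $\eta\ge1$ they use. The optimal plan has $X_{12}=1$, so a feasible dual solution has error at least $S_{12}\ge S_{12}-S_{22}=1-d$. Reaching dual error $1/2$ thus takes $\Omega(\mu)$ steps.

\paragraph{Capped instances.}
Our subproblems have a cost matrix $C\in[-1,1]^{n\times p}$ and a positive row target $r'$. Column $e$ has a cap $\bar c_e>0$. The columns are partitioned into groups, and group $G$ has a total $0<\tau_G\le\bar c(G)$, with $\sum_G\tau_G=\|r'\|_1$. Let
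\[
\cX=\{X\ge0:\ X^\top\one\le\bar c,\ \ (X^\top\one)(G)=\tau_G\text{ for every group }G\}.
\]
For a positive matrix $K$ with column sums $b$, choose $t_G>0$ with $\sum_{e\in G}\min\{\bar c_e,t_Gb_e\}=\tau_G$. This can be done by sorting. The \emph{column step} $\Col(K)\in\cX$ multiplies each column $e\in G$ by $\min\{\bar c_e/b_e,t_G\}$. For singleton groups it is the ordinary column normalization.

Algorithm~\ref{alg:anneal} applies the doubling schedule to a capped instance of total mass one. An instance of any other mass is normalized first, and the output matrix is scaled back. For a tolerance $\sigma\le1/n$, fast mode uses the parameters
\[
\Lambda=\log(2p/\sigma),\qquad \theta=\frac{\sqrt{\sigma/n}}{C_0\Lambda},\qquad\lambda=16\theta^2,\qquad R=4n\log(2n^2p/\lambda).
\]
Since $R=O(n\Lambda\log C_0)$, a large enough absolute constant $C_0$ ensures
\begin{equation}\label{eq:params}
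R\ge1,\qquad\theta R\le1/100,\qquad\lambda R\le\sigma/4.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Anneal}$(C,r',\cX,\delta,\zeta)$, for $\delta\le1/n$ and $\zeta\le1$.}\label{alg:anneal}
$\eta\gets\delta/8$,\quad $\alpha\gets\eta^{-1}\log r'$,\quad $L\gets\lceil\log_2(8\log(2np)/(\delta\zeta))\rceil$,\quad $\sigma\gets\delta/(2L)$\;
\For{phase $1,\dots,L$}{
 $K^0\gets\exp(\eta(\alpha\one^\top-C))$,\quad $P\gets\Col(K^0)$,\quad $\rho\gets P\one$,\quad $K\gets K^0\circ K^0$\;
 Write $X(u)=\Col(\diag(\exp u)K)$ and $a(u)=X(u)\one$\;
 $w\gets\rho+\one/n$,\quad $u,y,z\gets0$\;
 \While{$\|a(u)-\rho\|_1>\sigma$}{
  \eIf{plain mode}{$u\gets u+\log(\rho/a(u))$\;}{
   $h\gets\clip_1\big((a(u)-\rho)/w+\lambda u\big)$\;
   $y\gets u-h/8$,\quad $z\gets\clip_R\big((1-\theta)z+\theta u-(\theta/\lambda)h\big)$\;
   $u\gets(y+\theta z)/(1+\theta)$\;}
 }
 $\eta\gets2\eta$, then $\alpha\gets\alpha+u/\eta$\;
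}
\Return $\Col(\exp(\eta(\alpha\one^\top-C)))$ and $\alpha$\;
\end{algorithm}

\paragraph{Correction instances.}
Shift and rescale the input so that $Q\in[0,1]^{n\times m}$ and $\|r\|_1=1$. It then suffices to reach gap $\xi=\eps/(2\|Q\|_\infty\|r\|_1)$, computed from the original data. Suppose that
\begin{equation}\label{eq:inv}
Y\ge0,\qquad Y^\top\one=c,\qquad\|Y\one-r\|_1\le\Delta.
\end{equation}
The \emph{correction instance} of $(Y,\Delta)$ has one column for each positive entry $e=(i,j)$ of $Y$. Its cap is $Y_{ij}$ and its costs are $C_{i'e}=Q_{i'j}-Q_{ij}$. In fast mode, the entries of one row of $Y$ form a group. In plain mode, each entry is its own group. Set
\[
\tau_G=\min\{\bar c(G),2\Delta\},\qquad\tau_i=\sum_{G\text{ in row }i}\tau_G,\qquad r'=r-Y\one+\tau.
\]
The target $r'$ is positive: if some group in row $i$ has $\tau_G=2\Delta$ then $r'_i\ge\Delta$, and otherwise $r'_i=r_i$.

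For $X\in\cX$, obtain $\Phi(X)$ from $Y$ by moving $X_{i'e}$ units from $e=(i,j)$ to $(i',j)$, for all $i'$ and $e$. A move with $i'=i$ changes nothing. The matrix $\Phi(X)$ is nonnegative and has column sums $c$, and
\begin{equation}\label{eq:rows}
\Phi(X)\one-r=X\one-r'.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{MassSinkhorn}$(Q,r,c,\xi)$, for $Q\in[0,1]^{n\times m}$ and $\|r\|_1=1$.}\label{alg:mass}
$J\gets\lceil\log_2(16/\xi)\rceil$,\quad $\zeta\gets\xi^2/(16J)$,\quad $k\gets n$ (fast mode) or $n+m$ (plain mode)\;
Form $Y$ by putting each $c_j$ on a cheapest entry of column $j$\;
\For{$\Delta=2,1,\frac12,\dots,2^{2-J}$}{
 Cancel cycles in $Y$ and form the correction instance $(C,r',\cX)$ of $(Y,\Delta)$\;
 $(X,\alpha)\gets\textsc{Anneal}(C,r',\cX,1/(4k),\zeta)$, then $Y\gets\Phi(X)$\;
}
$\beta_j\gets\min_i(Q_{ij}-\alpha_i)$ for all $j$, then $\alpha_i\gets\min_j(Q_{ij}-\beta_j)$ for all $i$\;
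Scale each overfull row of $Y$ down to $r_i$, and add the rank-one matrix that fills the row and column deficits, as in \cite{AWR17}\;
\Return $Y,\alpha,\beta$\;
\end{algorithm}

We first analyze one phase of \textsc{Anneal}. Its potential is the convex function
\[
f(u)=\max_{X\in\cX}\big\{\ip{u}{X\one-\rho}-\KL(X\|K)\big\}.
\]

\begin{lemma}[Column step]\label{lem:col}
For every positive matrix $A$ and every $X\in\cX$,
\begin{equation}\label{eq:pyth}
\KL(X\|A)\ge\KL(X\|\Col(A))+\KL(\Col(A)\|A).
\end{equation}
Moreover $\nabla f(u)=a(u)-\rho$, $\|a(u)-a(u')\|_1\le\|u-u'\|_\infty$, and
\begin{equation}\label{eq:upper}
f(u+d)\le f(u)+\ip{a(u)}{\exp(d)-\one}-\ip{\rho}{d}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\exp(v_e)$ be the factor applied to column $e$ of $A$. For $e\in G$ we have $v_e\le\log t_G$, with equality unless column $e$ of $\Col(A)$ is at its cap. The group totals of $X$ and $\Col(A)$ agree, so $\ip{v}{(X-\Col(A))^\top\one}\ge0$. This is \eqref{eq:pyth}.

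Taking $A=\diag(\exp u)K$ shows that $X(u)$ attains the maximum defining $f(u)$, and that
\begin{equation}\label{eq:strong}
\ip{u}{X\one-\rho}-\KL(X\|K)\le f(u)-\KL(X\|X(u))\qquad(X\in\cX).
\end{equation}
Add \eqref{eq:strong} for the pairs $(u,X(u'))$ and $(u',X(u))$. Pinsker's inequality gives $\|a(u)-a(u')\|_1^2\le\ip{u-u'}{a(u)-a(u')}$, which implies the Lipschitz bound. The subgradient $a(u)-\rho$ is thus continuous, so it is the gradient. Finally, Jensen's inequality gives
\[
\ip{d}{X\one}-\KL(X\|X(u))\le\log\ip{a(u)}{\exp d}\le\ip{a(u)}{\exp(d)-\one}.
\]
Adding this to \eqref{eq:strong} and maximizing over $X$ proves \eqref{eq:upper}.
\end{proof}

The next lemma shows that a short move nearly restores the row sums after $\eta$ is doubled.

\begin{lemma}[Stability under doubling]\label{lem:stable}
The minimizer $u^*$ of $F(u)=f(u)+\frac\lambda2\|u\|_w^2$ satisfies $\|u^*\|_\infty\le R$ and $\|a(u^*)-\rho\|_1\le\sigma/2$.
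\end{lemma}
\begin{proof}
Stationarity gives $a(u^*)=\rho-\lambda w\circ u^*$. Summing the coordinates yields $\ip{w}{u^*}=0$. Since $\|w\|_1=2$, the second claim follows from the first and \eqref{eq:params}.

Consider a gap of length $\gamma>0$ and midpoint $t$ between consecutive values of $u^*$. Let $I$ be the set of rows above it. One of $w(I),w(I^c)$ is at least $1$ and the other is at least $1/n$. Hence
\begin{equation}\label{eq:loss}
\rho(I)-a(u^*)(I)=\lambda\sum_{i\in I}w_iu_i^*=\frac\lambda2\sum_{i\in I,\,l\notin I}w_iw_l(u_i^*-u_l^*)\ge\frac{\lambda\gamma}{2n}.
\end{equation}

We now bound the same quantity from above. Put $X=X(u^*)$. Let $v_e,t_G$ be the logarithmic column factors and the thresholds for $P$, and let $v_e',t_G'$ be those for $X$. Then
\[
X_{ie}=P_{ie}^2\exp(u_i^*+d_e),\qquad d_e=v_e'-2v_e.
\]
Set $d_G=\log t_G'-2\log t_G$. If a column $e\in G$ gains mass in passing from $P$ to $X$, it is below its cap in $P$, so $d_e\le d_G$. If it loses mass, it is below its cap in $X$, so $d_e\ge d_G$.

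Let $E=\{e:d_e<-t\}$. If $-t\le d_G$, no column of $G\cap E$ loses mass. If $-t>d_G$, no column of $G\setminus E$ gains mass. Group totals are fixed, so $X([n]\times E)\ge P([n]\times E)$.

For $i\notin I$ and $e\in E$ we have $X_{ie}\le\exp(-\gamma/2)$. For $i\in I$ and $e\notin E$ we have $1\ge X_{ie}\ge P_{ie}^2\exp(\gamma/2)$, so $P_{ie}\le\exp(-\gamma/4)$. Therefore
\[
a(u^*)(I)\ge P([n]\times E)-X(I^c\times E)\ge\rho(I)-P(I\times E^c)-X(I^c\times E)\ge\rho(I)-np\exp(-\gamma/4).
\]
With \eqref{eq:loss}, this gives $\gamma\le\max\{1,4\log(2n^2p/\lambda)\}=R/n$. There are fewer than $n$ gaps and $u^*$ has weighted mean zero, so $\|u^*\|_\infty\le R$.
\end{proof}

We can now bound the length of a phase.

\begin{lemma}[Iteration count]\label{lem:phase}
A phase takes $O(\sigma^{-2}\log(2np))$ iterations in plain mode and $O(\sqrt{n/\sigma}\,\Lambda^2)$ iterations in fast mode.
\end{lemma}
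\begin{proof}
\emph{Plain mode.} We use the potential argument of \cite{AWR17,CCLPR22}. For $X\in\cX$ let $H(X)=-\ip{X}{\log X}\in[0,\log(np)]$. Then $\KL(X\|K)=2\KL(X\|K^0)+H(X)$. By \eqref{eq:pyth}, $f(0)\le-2\KL(P\|K^0)$. Since $P\one=\rho$, every $u$ satisfies
\[
f(u)\ge-\KL(P\|K)\ge f(0)-\log(np).
\]
By \eqref{eq:upper}, each iteration lowers $f$ by at least $\KL(\rho\|a(u))\ge\sigma^2/2$. This proves the first bound.

\emph{Fast mode.} We always have $\|z\|_\infty\le R$. The update of $u$ then gives $\|u\|_\infty\le R+1/(8\theta)$ by induction. By \eqref{eq:params}, both $\theta\|u\|_\infty$ and $\lambda\|u\|_\infty$ are at most $1$. We show that
\[
\Psi=F(y)-F(u^*)+\tfrac\lambda2\|z-u^*\|_w^2
\]
shrinks by a factor $1-\theta$ in each iteration. Write $y^+,z^+$ for the new values, and put $g=\nabla F(u)$ and $A=\ip{g}{h}$. Since $h=\clip_1(g/w)$, a coordinatewise check gives
\begin{equation}\label{eq:clip}
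\textstyle\sum_i|g_i|h_i^2\le A,\qquad\|h\|_w^2\le A,\qquad\|g-w\circ h\|_1\le A.
\end{equation}
Also $a_i(u)=g_i+\rho_i-\lambda w_iu_i\le|g_i|+2w_i$. Using \eqref{eq:upper} and $\exp(t)\le1+t+t^2$ for $|t|\le1$, we get
\begin{equation}\label{eq:descent}
F(y^+)\le F(u)-\frac A8+\frac1{64}\sum_i(|g_i|+3w_i)h_i^2\le F(u)-\frac A{16}.
\end{equation}

Let $\bar z=(1-\theta)z+\theta u$, so that $\|\bar z-u^*\|_\infty\le2R+1\le3R$. By Lemma~\ref{lem:stable}, clipping to $[-R,R]$ does not increase the distance to $u^*$. Using \eqref{eq:clip},
\begin{align*}
\tfrac\lambda2\|z^+-u^*\|_w^2&\le\tfrac\lambda2\|\bar z-u^*\|_w^2-\theta\ip{w\circ h}{\bar z-u^*}+\tfrac1{32}\|h\|_w^2\\
&\le\tfrac\lambda2\|\bar z-u^*\|_w^2-\theta\ip{g}{\bar z-u^*}+(3\theta R+\tfrac1{32})A.
\end{align*}
The last term is at most $A/16$. Since $\theta(z-u)=u-y$, we have $\theta(\bar z-u^*)=\theta(u-u^*)+(1-\theta)(u-y)$. Strong convexity of $F$ thus gives
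\[
\theta\ip{g}{\bar z-u^*}\ge\theta\big(F(u)-F(u^*)+\tfrac\lambda2\|u-u^*\|_w^2\big)+(1-\theta)(F(u)-F(y)).
\]
Moreover $\|\bar z-u^*\|_w^2\le(1-\theta)\|z-u^*\|_w^2+\theta\|u-u^*\|_w^2$. Combining these inequalities with \eqref{eq:descent} proves $\Psi^+\le(1-\theta)\Psi$.

Initially, strong convexity gives $\Psi\le\ip{\nabla F(0)}{-u^*}\le2R$. Since $w_i\ge1/n$, both $y$ and $z$ lie within $\ell_\infty$ distance $\sqrt{2n\Psi/\lambda}$ of $u^*$, and so does $u$. This distance is at most $\sigma/2$ after $O(\Lambda/\theta)$ iterations. At that point $\|a(u)-\rho\|_1\le\sigma$ by Lemmas~\ref{lem:col} and~\ref{lem:stable}.
\end{proof}

Summing over the phases gives the guarantee of \textsc{Anneal}.

\begin{corollary}[Output of annealing]\label{cor:anneal}
The output of \textsc{Anneal} satisfies $X\in\cX$, $\|X\one-r'\|_1\le\delta\|r'\|_1$, and
\[
\ip{C-\alpha\one^\top}{X-\hat X}\le\zeta\|r'\|_1\qquad\text{for all }\hat X\in\cX.
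\]
\end{corollary}
\begin{proof}
Assume $\|r'\|_1=1$. In the first phase, each column of $P$ divided by its sum is within a factor $\exp(\delta/4)$ of $r'$. The initial row error is therefore at most $\delta/2$. Each phase starts from the final matrix of the previous one and moves the row sums by at most $\sigma$. These moves total at most $L\sigma=\delta/2$. By \eqref{eq:pyth}, the output minimizes $\eta\ip{C-\alpha\one^\top}{X}-H(X)$ over $\cX$. The final $\eta$ is at least $\log(2np)/\zeta$, which gives the last claim.
\end{proof}

We turn to the mass schedule. Let $\sub(Y)$ be the cost of $Y$ minus the least cost of a nonnegative matrix with the same marginals. Cycle canceling does not increase it. The following lemma shows that limiting each group to $2\Delta$ loses little against any matrix with nearby row sums.

\begin{lemma}[Small corrections suffice]\label{lem:correct}
Consider a stage of Algorithm~\ref{alg:mass} in which $Y$ satisfies \eqref{eq:inv} after cycle canceling. Let $(X,\alpha)$ be the output of \textsc{Anneal} and $Y'=\Phi(X)$. Let $S$ be the slack matrix of $\alpha$ and $\beta_j=\min_i(Q_{ij}-\alpha_i)$. Then $\|Y'\one-r\|_1\le\Delta/2$. Moreover, every $W\ge0$ with $W^\top\one=c$ and $\|W\one-Y\one\|_1\le4\Delta$ satisfies
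\begin{equation}\label{eq:correct}
\ip{S}{Y'}\le\ip{S}{W}+\sub(Y)+\zeta.
\end{equation}
\end{lemma}
\begin{proof}
There are at most $k$ groups, so $\|r'\|_1\le\min\{1,2k\Delta\}$. The first claim follows from \eqref{eq:rows} and Corollary~\ref{cor:anneal}.

Decompose $W-Y$ conformally as $D_{\rm cyc}+D_{\rm path}$. Here $D_{\rm cyc}$ is a sum of cycles, and $D_{\rm path}$ is a sum of simple paths from rows that lose mass to rows that gain mass. The paths have total weight $\frac12\|W\one-Y\one\|_1\le2\Delta$. The matrix $Y+D_{\rm cyc}$ is nonnegative and has the marginals of $Y$. Thus $\ip{S}{D_{\rm cyc}}=\ip{Q}{D_{\rm cyc}}\ge-\sub(Y)$, and
\[
\ip{S}{Y+D_{\rm path}}\le\ip{S}{W}+\sub(Y).
\]

Each path is a sequence of moves within columns and takes mass from each row at most once. By conformality, the paths together take at most $Y_e$ from entry $e$. They therefore take at most $\tau_G$ from group $G$. Pad them with moves that change nothing, respecting the caps, until each group total equals $\tau_G$. This produces $\hat X\in\cX$ with $\Phi(\hat X)=Y+D_{\rm path}$.

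For every $Z\in\cX$ we have $\ip{S}{\Phi(Z)}=\ip{S}{Y}+\ip{\alpha}{\tau}+\ip{C-\alpha\one^\top}{Z}$. Corollary~\ref{cor:anneal} now gives $\ip{S}{Y'}\le\ip{S}{\Phi(\hat X)}+\zeta$, which proves \eqref{eq:correct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Initially \eqref{eq:inv} holds with $\Delta=2$, and $\sub(Y)=0$. Lemma~\ref{lem:correct} preserves \eqref{eq:inv} and gives $\|Y'\one-Y\one\|_1\le3\Delta/2$. In \eqref{eq:correct} we may therefore take $W$ to be optimal for the marginals of $Y'$. This shows that $\sub(Y')\le\sub(Y)+\zeta$.

In the last stage, $\xi/8<\Delta\le\xi/4$ and $\sub(Y)\le(J-1)\zeta$. Let $W^0$ put each $c_j$ on an entry of column $j$ with zero slack. The matrix $W=(1-\Delta)Y'+\Delta W^0$ has $\|W\one-Y\one\|_1\le7\Delta/2$. By \eqref{eq:correct},
\[
\ip{S}{Y'}\le(1-\Delta)\ip{S}{Y'}+J\zeta,\qquad\text{so}\qquad\ip{S}{Y'}\le J\zeta/\Delta\le\xi/2.
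\]
The final update of $\alpha$ does not increase any slack and keeps all slacks nonnegative. It leaves a zero in every row and column. If $S_{ij'}=S_{i'j}=0$, then $S_{ij}\le Q_{ij}+Q_{i'j'}-Q_{ij'}-Q_{i'j}\le2$. The repair step removes mass at most $\Delta/4$ and adds the same amount. It thus yields a plan in $U(r,c)$ with gap at most $\xi/2+\Delta/2\le\xi$.

Each correction instance has $p<n+m$ columns. We have $J,L,\Lambda=O(\ell)$ and $1/\sigma=O(k\ell)$. By Lemma~\ref{lem:phase}, each of the $JL$ phases takes $O(n\ell^{5/2})$ iterations in fast mode and $O(m^2\ell^3)$ in plain mode.
\end{proof}

\section{Reducing to Polynomially Bounded Instances on All Scales at Once}\label{sec:reduce}

In this section we prove Theorem~\ref{thm:main}. We regard \eqref{eq:OT} as a flow problem on the complete bipartite digraph with $M=nm$ edges. A \emph{circulation} is an edge vector with zero net flow at every vertex. A \emph{tension} is an edge vector of the form $w_{(u,v)}=y_v-y_u$. These two spaces are orthogonal. On a graph with at most $M$ edges, every circulation is a conformal sum of at most $M$ positive multiples of signed cycles. The same holds for tensions and signed cuts. Signed cycles and cuts have entries in $\{0,\pm1\}$.

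A \emph{pair} $(x,s)$ consists of a plan and a slack matrix, both strictly positive and written as edge vectors. Adding a circulation $z$ to $x$ and a tension $w$ to $s$ gives another pair, provided the entries stay positive. Its gap is
\begin{equation}\label{eq:gap}
\ip{x+z}{s+w}=\ip{x}{s}+\ip{s}{z}+\ip{x}{w}.
\end{equation}
Put $B=1000M$. Each round of Algorithm~\ref{alg:outer} first makes all products $x_es_e$ polynomially related. Every edge then matters at only a constant number of scales, so the subproblems for all scales have total size $O(M)$.

\begin{algorithm}[ht]
\caption{\textsc{MultiscaleSinkhorn}$(Q,r,c,\eps)$}\label{alg:outer}
$x_{ij}\gets r_ic_j/\|r\|_1$,\quad $s_{ij}\gets Q_{ij}+2\|Q\|_\infty$\;
\While{$\ip{x}{s}>\eps$}{
 Change the unit of cost so that $\ip{x}{s}=1/2$\;
 Balance $(x,s)$ by Lemma~\ref{lem:balance}\;
 Form the instances of Lemma~\ref{lem:round} and solve them simultaneously by Lemma~\ref{lem:exact}\;
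 Update $(x,s)$ by Lemma~\ref{lem:round} and restore the unit of cost\;
}
\Return $x$ and a dual solution with slacks $s$\;
\end{algorithm}

First, standard rounding turns Theorem~\ref{thm:mass} into an exact solver.

\begin{lemma}[Polynomially bounded instances]\label{lem:exact}
Consider an OT instance with at most $n$ rows, at most $m$ columns, and integral data bounded by $m^{O(1)}$. Optimal primal and dual solutions can be found in $O(n\log^{9/2}m)$ iterations in fast mode, or $O(m^2\log^5m)$ in plain mode.
\end{lemma}
\begin{proof}
Use Theorem~\ref{thm:mass} to reach gap at most $1/2$. Canceling cycles gives a plan supported on a forest. Such a plan is integral, and $OPT$ is an integer, so the plan is optimal. For $t\in[0,1)$, the integers $\lfloor\alpha_i+t\rfloor$ and $\lceil\beta_j-t\rceil$ have sum less than $Q_{ij}+1$, so they are dual feasible. Their objective value, averaged over $t$, equals that of $(\alpha,\beta)$. The best $t$, found by sweeping the breakpoints, therefore gives value $OPT$.
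\end{proof}

Our subproblems live on minors of the bipartite graph. The usual vertex splitting converts them back to OT.

\begin{lemma}[Solving flow problems via OT]\label{lem:local}
Let $a,b$ be positive integral edge vectors on a digraph. One optimal primal-dual solution of an OT instance yields a circulation $z\ge-a$ minimizing $\ip{b}{z}$ and a tension $w\ge-b$ minimizing $\ip{a}{w}$. The instance has a row for each tail of a non-loop edge and a column for each head of one. Its data are integers polynomially bounded in $D=1+\|a\|_1+\|b\|_1$.
\end{lemma}
\begin{proof}
On loops set $z_e=-a_e$ and $w_e=0$, and discard them. Call a vertex \emph{internal} if it is both a row and a column. The marginal of row $u$ is the total $a$-weight leaving $u$. That of column $v$ is the total $a$-weight entering $v$. Add $D$ to both marginals of each internal vertex $v$, and give the entry $(v,v)$ cost zero. Any other entry $(u,v)$ costs the least $b_e$ of an edge from $u$ to $v$. If there is no such edge, the entry is \emph{artificial} and costs $D$.

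Let $\phi\ge0$ minimize $\ip{b}{\phi}$ among flows with the same net flows as $a$. It is acyclic because $b>0$, so at most $\|a\|_1<D$ units leave any vertex. Shortest-path distances in its residual graph give potentials $y$ of range at most $\|b\|_1<D$ such that $b_e+y_v-y_u\ge0$ for $e=(u,v)$, with equality when $\phi_e>0$. Extend $\phi$ to a plan by filling the entries $(v,v)$, and put $\alpha=y$, $\beta=-y$. These solutions are feasible and complementary. Every entry $(v,v)$ has positive mass and every artificial entry has positive slack.

By complementary slackness, every optimal plan avoids the artificial entries, and every optimal dual solution has $\alpha_v+\beta_v=0$ at internal vertices. Thus any optimal solutions give a flow $a+z\ge0$, placed on cheapest parallel edges, and a tension $w\ge-b$, with $\ip{a+z}{b+w}=0$. Expanding this product as in \eqref{eq:gap} shows that $z$ and $w$ are both optimal.
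\end{proof}

Next we balance the pair. The idea is a quantitative form of Minty's alternative \cite{Min60}: an edge lies either on a cycle that raises its flow or in a cut that raises its slack.

\begin{lemma}[Balancing]\label{lem:balance}
Given a pair of gap $1/2$, one can find in $O(M\log M)$ operations a pair $(x',s')$ of gap at most $1/2+1/500$ with $x'_es'_e\ge B^{-6}$ for every edge $e$.
\end{lemma}
\begin{proof}
For $e=(u,v)$ create an arc $e^+$ from $u$ to $v$ and an arc $e^-$ from $v$ to $u$. Their \emph{widths} $h(e^+)$ and $h(e^-)$ are $1/s_e$ and $x_e$, rounded down to integer powers of $B$. For a power $t$ of $B$, let $H_t$ be the digraph of arcs of width at least $t$. It is strongly connected for small $t$. For $u\ne v$, let $\kappa(u,v)$ be the largest $t$ for which $u$ and $v$ share a strong component of $H_t$. The \emph{level} of an arc $q$ from $u$ to $v$ is $l(q)=\min\{h(q),\kappa(u,v)\}$.

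The strong components form a laminar family. When a component of $H_t$ splits in $H_{Bt}$, we call the pieces its \emph{children}. Tarjan's algorithm \cite{Tar83} computes this hierarchy in $O(M\log M)$ operations, and the levels follow from lowest common ancestors.

\emph{A potential.} Whenever a component of $H_t$ splits, order its children topologically with respect to $H_{Bt}$. This gives a vertex order $v_1,\dots,v_{n+m}$ in which every component is an interval. If an arc from $u$ to $v$ has width above $\kappa(u,v)$, then $u$ precedes $v$. Define $y$ by $y_{v_{i+1}}-y_{v_i}=1/\kappa(v_i,v_{i+1})$. If $u$ precedes $v$, then $\kappa(u,v)$ is the least value of $\kappa$ on consecutive vertices between them. Hence
\begin{equation}\label{eq:pot}
1/\kappa(u,v)\le y_v-y_u\le M/\kappa(u,v).
\end{equation}
It follows that every arc $q$ from $u$ to $v$ has $y_u-y_v\le M/h(q)$. The tension $w$ of $y$ thus satisfies $-MBs_e\le w_e\le MB/x_e$.

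\emph{A circulation.} We build a circulation $g$ on the arcs with $l(q)\le g(q)\le B\,l(q)$. Start from $g=0$ and process the levels $t$ in increasing order. We maintain that every strong component of $H_t$ has zero net flow before level $t$ is processed.

First put $t$ units on every arc of level $t$. These arcs lie inside components of $H_t$, so those net flows remain zero. Arcs of lower level carry at most $B\cdot t/B=t$. In a component that splits, the total surplus of the children is therefore at most $2Mt$. After contracting the children, the level-$t$ arcs of the component form a strongly connected graph. Send the surpluses to one child along an in-tree, and from there to the deficits along an out-tree. All components of $H_{Bt}$ now have zero net flow, and each level-$t$ arc carries at most $(1+4M)t\le Bt$.

After the last level the components are single vertices, so $g$ is a circulation. The net flow of a child is a sum over an interval of vertices. With a prefix-sum tree, the construction takes $O(M\log M)$ operations.

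\emph{The new pair.} Put $z_e=g(e^+)-g(e^-)$, $x'=x+B^{-3}z$ and $s'=s+B^{-3}w$. Since $g(e^-)\le Bx_e$, we have $x'_e\ge B^{-3}l(e^+)$. Also $s'_e\ge s_e/2$. Since $g(e^+)\le B/s_e$, equation \eqref{eq:gap} shows that the gap grows by at most $B^{-3}M(B+MB)\le1/500$.

If $l(e^+)=h(e^+)$, then $l(e^+)\ge1/(Bs_e)$ and $x'_es'_e\ge B^{-4}/2$. Otherwise $l(e^+)=\kappa(u,v)<h(e^+)$, so $u$ precedes $v$. Then \eqref{eq:pot} gives $s'_e\ge B^{-3}/l(e^+)$, and $x'_es'_e\ge B^{-6}$.
\end{proof}

For a balanced pair, the improvements found at different scales can be added together.

\begin{lemma}[Gap reduction]\label{lem:round}
Let $(x,s)$ be a pair of gap $\gamma\le1$ with $x_es_e\ge B^{-6}$ for all $e$. A pair of gap at most $\frac78\gamma+\frac1{500}$ can be computed from exact solutions to one batch of OT instances, with $O(M\log M)$ further operations. Each instance has at most $n$ rows, at most $m$ columns, and integral data bounded by $M^{O(1)}$. In total the instances have $O(n+m)$ rows and columns and at most $16nm$ entries.
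\end{lemma}
\begin{proof}
Let $x^*$ and $s^*$ be an optimal plan and optimal slacks. We construct a circulation $z$ and a tension $w$ such that
\begin{equation}\label{eq:goal}
z\ge-3x,\quad\ip{s}{z}\le\tfrac12\ip{s}{x^*-x}+\tfrac1{250},\qquad
w\ge-3s,\quad\ip{x}{w}\le\tfrac12\ip{x}{s^*-s}+\tfrac1{250}.
\end{equation}
Since $\ip{x^*}{s^*}=0$, equation \eqref{eq:gap} gives $\ip{s}{x^*-x}+\ip{x}{s^*-s}=-\gamma$. The pair $(x+z/4,s+w/4)$ then has the required gap.

\emph{The subproblems.} Put $N=B^7$ and $\Gamma=B^{12}$. For an integer power $\Delta$ of $\Gamma$, call $e$ \emph{light} if $x_e\le\Delta/\Gamma$, \emph{heavy} if $x_e\ge\Gamma\Delta$, and \emph{active} otherwise. An edge is active for at most two values of $\Delta$. We use only the at most $2M$ values that have an active edge.

Form a minor by contracting the heavy edges and deleting the light ones. Its circulations are the restrictions to active edges of the circulations that vanish on light edges. On an active edge, let $a_e$ be $\min\{x_e,N\Delta\}$ rounded down to a multiple of $\Delta/\Gamma$. This rounding loses at most a factor of two. Let $b_e$ be $s_e$ rounded up to a multiple of $1/(\Gamma\Delta)$. Since $s_e\le1/x_e$, both are positive integers of size at most $\Gamma^2$ in these units. Use Lemma~\ref{lem:local} to find a circulation $z_\Delta\ge-a$ of the minor that minimizes $\ip{b}{z_\Delta}$.

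In a conformal decomposition of $z_\Delta$, every term has a negative entry. Otherwise we could remove that term, staying feasible and lowering the cost. Each coefficient is thus at most $N\Delta$, and $\|z_\Delta\|_1\le M^2N\Delta$.

\emph{Lifting.} Let $T$ be a maximum spanning tree for the weights $x$. It spans each contracted component, and its active edges form a spanning forest of the minor. Let $\bar z_\Delta$ be the circulation of the original graph that equals $z_\Delta$ on active non-tree edges and is zero on the other non-tree edges. The fundamental cycle of an active edge has no light edge. Hence $\bar z_\Delta$ vanishes on light edges and extends $z_\Delta$. Also $\|\bar z_\Delta\|_\infty\le\|z_\Delta\|_1$. For $z=\sum_\Delta\bar z_\Delta$ we obtain
\[
z_e\ge-2x_e-\sum_{\Delta\le x_e/\Gamma}M^2N\Delta\ge-2x_e-\frac{2M^2N}{\Gamma}x_e\ge-3x_e.
\]

\emph{Progress.} We have $\ip{s}{x^*}\le\ip{s}{x}\le1$, so $|x_e^*-x_e|\le1/s_e\le B^6x_e$. Decompose $x^*-x$ conformally. Assign each term to the $\Delta$ for which the least $x_e$ on its support lies in $(\Delta/\Gamma,\Delta]$. The coefficient of that term is at most $B^6\Delta$. Let $z_\Delta^*$ be the sum of the terms assigned to $\Delta$. It vanishes on light edges and satisfies $z_\Delta^*\ge-x$ and $\|z_\Delta^*\|_\infty\le N\Delta$. The restriction of $z_\Delta^*/2$ is therefore feasible for the subproblem.

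Extend $b$ by zero to the other edges. Then $|b_e-s_e|\le1/(\Gamma\Delta)$ on all active and heavy edges. Optimality of $z_\Delta$ gives
\[
\ip{s}{\bar z_\Delta}\le\ip{b}{\bar z_\Delta}+\frac{M^3N}{\Gamma}\le\tfrac12\ip{b}{z_\Delta^*}+\frac{M^3N}{\Gamma}\le\tfrac12\ip{s}{z_\Delta^*}+\frac{2M^3N}{\Gamma}.
\]
Summing over $\Delta$ and using $4M^4N/\Gamma\le1/250$ proves the first half of \eqref{eq:goal}.

\emph{The tension.} Exchange $x$ with $s$, circulations with tensions, and cycles with cuts. Light edges, which now have small $s_e$, are contracted, and heavy edges are deleted. The tensions of this minor are the restrictions of the tensions that vanish on light edges. Lemma~\ref{lem:local}, with $a$ and $b$ exchanged, gives an optimal tension $w_\Delta$.

For lifting, let $T$ be a minimum spanning tree for $s$. It again spans each contracted component, and its active edges form a spanning forest of the minor. Let $\bar w_\Delta$ be the tension that equals $w_\Delta$ on active tree edges and is zero on the other tree edges. It vanishes on light edges, extends $w_\Delta$, and has $\|\bar w_\Delta\|_\infty\le\|w_\Delta\|_1$. Since $\ip{x}{s^*}\le\ip{x}{s}\le1$, all the estimates above hold with the roles exchanged. This proves the second half of \eqref{eq:goal}.

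\emph{Size.} In a minor, the tail of an edge contains an original row and its head contains an original column. So each OT instance has at most $n$ rows and $m$ columns. Every endpoint of a non-loop edge meets an active tree edge, and each tree edge is active at most twice. Over both constructions there are thus at most $8(n+m)$ such vertices. The total number of entries is at most $8n(n+m)\le16nm$. Sorting and union-find construct the trees and the minors. By linearity, $z$ and $w$ are each computed with one pass over the corresponding tree.
\end{proof}

It remains to combine these lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The initial pair corresponds to $\alpha_i=\beta_j=-\|Q\|_\infty$ and has gap at most $3\|Q\|_\infty\|r\|_1$. By Lemmas~\ref{lem:balance} and~\ref{lem:round}, a round takes the normalized gap from $1/2$ to at most
\[
\tfrac78\big(\tfrac12+\tfrac1{500}\big)+\tfrac1{500}<0.9\cdot\tfrac12.
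\]
Hence there are $O(\log(\|Q\|_\infty\|r\|_1/\eps))$ rounds, and both solutions stay feasible throughout.

Within a round, advance all unfinished instances by one iteration at a time. Passing to a correction instance at most doubles the number of entries. So each such step is one iteration on a block-diagonal matrix with $O(nm)$ nonzero entries and $O(m)$ rows and columns. By Lemma~\ref{lem:exact}, a round takes $O(n\log^{9/2}m)$ iterations in fast mode and $O(m^2\log^5m)$ in plain mode. Multiplying by the number of rounds proves the theorem.
\end{proof}

\end{document}
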